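# On the Limits of Component-Wise Approximations to the Kullback–Leibler Divergence Between Gauss Mixtures

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Fast approximations to the Kullback–Leibler (KL) divergence between Gauss mixtures usually compare a few components at a time. We bound the worst-case ratio, up to an additive constant, of all approximations that see $r$ database components at a time, together with the query, modulo rigid motions. Suppose that each mixture has at most $C$ components and that each query–database component divergence is spread over at least $s$ features. We show that 1) the asymptotic likelihood approximation (ALA), with components matched by divergence, has ratio $O(C^{2/s})$, and 2) for every fixed $r$, every such approximation has ratio $\Omega(C^{2/s})$ when full covariances are allowed. For unrestricted mixtures, the ratio remains $C^{2-o(1)}$ when $r=o(\log C)$, while $r=O(\log^5C)$ permits any fixed ratio above one. The last result concerns the information available and does not provide an efficient formula.**

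*Index Terms*—**Asymptotic likelihood approximation (ALA), Gauss mixture, image retrieval, inclusion–exclusion, Kullback–Leibler (KL) divergence, lower bounds.**

## I. Introduction

Probabilistic retrieval ranks database models by their KL divergence from a query model. When the models are Gauss mixtures, this quantity must be approximated. Vasconcelos [15] introduced the ALA, which matches each query component to one database component. He gave two conditions for its exactness and argued, with experimental support, that they become realistic in high dimensions.

Many refinements followed. They change the matching rule [8], replace it by a variational problem [10], or combine upper and lower bounds [5]. For the related problem of mixture entropy, there are series expansions [4], [11] and error bounds that vanish when the components are clustered or well separated [7], [12]. Entropy, however, evaluates a model on its own samples, whereas retrieval evaluates it on samples from another model. We know of no earlier lower bound for this mismatched problem that applies to all of these refinements.

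In this work, we classify approximations by their *order*, the number $r$ of database components that they examine jointly. Accuracy is measured by the worst-case ratio to the true divergence, up to an additive constant, for mixtures with at most $C$ components. There are three main results.

1. With the matching rule of [8], the ALA has ratio $O(C^{2/s})$. Here $s$ is an effective dimension, which counts the features over which component divergences are spread.
2. When full covariances are allowed, no approximation of fixed order improves this by more than a factor depending on the order. As $C\to\infty$, the best ratio at any fixed order tends to one exactly when $s/\log C\to\infty$. In that regime the ALA already achieves this.
3. For unrestricted mixtures, the least order that permits a given constant ratio above one lies between $(2-o(1))\log_2C$ and $O(\log^5C)$.

The lower bounds need no assumption about computational complexity.

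Section II gives the definitions. Section III analyzes the ALA, Section IV constructs the examples, and Section V treats growing orders. Conclusions appear in Section VI.

## II. Similarity Functions for Gauss Mixtures

The query and database densities on $\mathbb R^n$ are
$$P=\sum_j\pi_jP_j,\qquad Q=\sum_k\omega_kQ_k .$$
Each has at most $C\ge2$ nonsingular Gaussian components, with positive weights. Logarithms are natural unless a base is shown. We use the standard bounds
$$0\le\sum_j\pi_j\mathrm{KL}(P_j\|Q)-\mathrm{KL}(P\|Q)\le\log C, \tag{1}$$
in which the middle expression is the mutual information between a query vector and its component label.

### A. The Asymptotic Likelihood Approximation

Define
$$U=\sum_j\pi_jU_j,\qquad U_j=\min_k\,[\mathrm{KL}(P_j\|Q_k)-\log\omega_k]. \tag{2}$$
Apart from its sign and a term depending only on the query, $U$ is the ALA with the matching rule of Goldberger *et al.* [8]. We use this version throughout.

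The choice of rule matters, because the original one [15, eq. (29)] ignores the query covariances. Take $P=\mathcal N(0,1)$ and $Q=\frac12\mathcal N(0,1/\lambda)+\frac12\mathcal N(1,1)$. That rule selects the first component and reports a divergence asymptotic to $\lambda/2$, although $\mathrm{KL}(P\|Q)\le\frac12+\log2$.

### B. Functions of Order $r$

*Definition 1:* Two pairs $(P,Q)$ and $(P',Q')$ on $\mathbb R^n$, with the same weights, are *$r$-equivalent* if the following holds. For every set $S$ of at most $r$ database indices, some Euclidean isometry carries $P_j$ to $P'_j$ for all $j$, and $Q_k$ to $Q'_k$ for all $k\in S$. A function of the mixture parameters has *order $r$* if it takes equal values on $r$-equivalent pairs.

Such a function may compute any geometric invariants of the query and $r$ database components, for every choice of those components, and combine the results arbitrarily.

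- The ALA and the matching, product, and variational approximations of [5], [8], [10] have order one. So does the earth mover's distance between components, with any isometry-invariant ground distance.
- The $L^2$ distance between the densities has order two.
- Replacing $\log Q$ by its Taylor polynomial of degree $r$ about each query mean, or by a fixed polynomial of degree $r$ in $Q$, gives order $r$. These are the types of expansion used for entropy in [4], [11].

Methods that evaluate $Q$ at sampled points or at sigma points are not covered in general.

### C. Measures of Accuracy

For any two Gaussians, there are affine coordinates in which both have independent features. Their divergence is then a sum of nonnegative contributions, one per feature.

*Definition 2:* For a positive integer $s$, the pair $(P,Q)$ has *effective dimension at least $s$* if, for each $j$ and $k$, such coordinates can be chosen so that no feature contributes more than $\mathrm{KL}(P_j\|Q_k)/s$. We denote the class of these pairs by $\mathcal M(C,s)$.

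The class $\mathcal M(C,1)$ contains all pairs.

*Definition 3:* A function $F$ has *ratio* $\rho$ on $\mathcal M(C,s)$ if, for each $n$, there is a constant $B$ such that
$$\mathrm{KL}(P\|Q)-B\le F(P,Q)\le\rho\,\mathrm{KL}(P\|Q)+B$$
for all pairs of the class on $\mathbb R^n$. The infimum of the ratios of functions of order $r$ is denoted by $\rho_r(C,s)$.

Clearly $\rho_r\ge1$, and $\rho_r$ is nonincreasing in $r$. An approximation that errs by a factor $\kappa$ in either direction has ratio $\kappa^2$ after rescaling. Because of the constant $B$, the ratio measures accuracy on large divergences.

## III. The Accuracy of the ALA

Let $g(m)=m-1-\log m$. For $a>0$, let $R(a)>1$ be the solution of $g(1/R)=a$.

*Theorem 1:* Let $R=R\big(\frac2s\log C\big)$. For every pair in $\mathcal M(C,s)$,
$$\frac UR-2\sqrt{U\log C}-\log C\;\le\;\mathrm{KL}(P\|Q)\;\le\;U. \tag{3}$$
Moreover, $R\le eC^{2/s}$, and $R=1+O\big(\sqrt{(\log C)/s}\big)$ when $s\ge\log C$.

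*Proof:* See Appendix I.

Thus $U$ has ratio $\rho$ for every $\rho>R$, with $B$ independent of $n$. No separation between components is needed. This gives a precise form to the high-dimensional argument of [15], with $s$ in place of $n$. The exponent $2/s$ is familiar from high-resolution quantization [16]. For $s=1$, it reflects the small-ball behavior of Gaussian quadratic polynomials [2].

## IV. Lower Bounds for Functions of Fixed Order

All our examples have the following form. Let $P=\mathcal N(0,I)$, let the $\Pi_k$ be orthogonal projections of rank $d$, and let $Q_\lambda$ mix the densities $Q_k=\mathcal N(0,(I+\lambda\Pi_k)^{-1})$ with equal weights. The effective dimension is at least $d$, and
$$\log\frac{P(x)}{Q_k(x)}=\frac\lambda2\|\Pi_kx\|^2-\frac d2\log(1+\lambda).$$
Since $\log(P/Q_\lambda)$ is within $\log C$ of the least of these quantities,
$$\mathrm{KL}(P\|Q_\lambda)=\frac\lambda2\,\mathbb E_P\min_k\|\Pi_kx\|^2+O(\log\lambda),\qquad\lambda\to\infty. \tag{4}$$
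If two families of projections give $r$-equivalent pairs, the quotient of their expected minima is therefore a lower bound on $\rho_r$.

### A. Mixtures on a Twisted Cycle

Arrange $L=r+1$ features in a cycle, with $x_{L+1}=x_1$. On edge $i$, place components that are thin in the directions
$$v_{i,\theta}=\cos\theta\,e_i+\sigma_i\sin\theta\,e_{i+1},\qquad0<\theta<\pi/2. \tag{5}$$
In the mixture $Q^+$, every $\sigma_i$ is $1$. In $Q^-$, the last sign is changed to $\sigma_L=-1$.

Any $r$ components leave an edge unused, so they cannot reveal the twist. Its effect on the likelihood is nevertheless large. Edge $i$ explains a vector $x$ well when $\sigma_ix_ix_{i+1}\le0$. On the twisted cycle, this holds on some edge for every $x$. On the untwisted cycle, it fails on every edge whenever all features have the same sign.

Chien and Waldron [3, Example 2.5] used a twisted cycle, with one vector per edge, to show that low-order invariants do not determine a configuration of lines. Filling each edge with directions turns this ambiguity into a gap of the largest possible order.

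*Theorem 2:* Let $r\ge2$, $C\ge(r+1)^s$, $n\ge s(r+1)$, and $P=\mathcal N(0,I_n)$. There are $r$-equivalent pairs $(P,Q_\lambda^\pm)\in\mathcal M(C,s)$, with zero means and equal weights, whose divergences tend to infinity and satisfy
$$\lim_{\lambda\to\infty}\frac{\mathrm{KL}(P\|Q^+_\lambda)}{\mathrm{KL}(P\|Q^-_\lambda)}\ge\frac{C^{2/s}}{2^{r+2}(r+1)^4}.$$
Consequently, for all $r\ge2$, $C\ge2$, and $s\ge1$,
$$\frac{C^{2/s}}{2^{r+2}(r+1)^4}\le\rho_r(C,s)\le\rho_1(C,s)\le eC^{2/s}. \tag{6}$$

*Proof:* See Appendix II.

The theorem also limits ranking. For the query $P$, every similarity function of order $r$ gives the two database models the same score, whether or not it was designed to approximate the divergence.

Both models pass the overlap test of [15, Sec. V-A], which checks that a mixture assigns its own samples to single components. Indeed, for a sample from the component with direction $v$, the quantity $\lambda(v^Tx)^2$ stays bounded in probability, while it diverges for every other direction. The largest posterior probability thus tends to one. It is the second condition of [15, Theorem 4], containment of each query component in one database cell, that fails.

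### B. High Effective Dimensions

The lower bound in (6) is uninformative when $s$ is a large multiple of $\log C$. The next result covers this range.

*Theorem 3:* Consider any sequence of values $(C,s)$ with $C\to\infty$.

1. For each fixed $r\ge1$, $\rho_r(C,s)\to1$ if and only if $s/\log C\to\infty$.
2. If $\frac2s\log C\to a\in(0,\infty)$, then $\rho_1(C,s)\to R(a)$. This part remains true when all covariances are required to be diagonal.

*Proof:* See Appendix III.

In the second regime, the ALA is asymptotically optimal among functions of order one, including the constant.

## V. Functions of Polylogarithmic Order

By (6), a constant ratio on $\mathcal M(C,1)$ requires $r\ge(2-o(1))\log_2C$. One might expect a much larger requirement. The vectors that $Q$ explains well form, roughly, a union of $C$ ellipsoids. For arbitrary events, estimating the probability of a union requires intersections of about $\sqrt C$ of them [13]. Two lemmas show that Gaussian components need far fewer.

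Two tuples of real symmetric matrices of the same size *agree on $S$* if some orthogonal $O$ satisfies $OA_kO^T=A'_k$ for all $k\in S$.

*Lemma 1:* There is an absolute constant $c_0$ with the following property. Let $0<\gamma<1$ and $b\ge1$, and let $(A_k)_{k=0}^C$ and $(A'_k)_{k=0}^C$ consist of matrices of rank at most $b$. Suppose that they agree on all sets of at most $r$ indices, where $r\ge c_0b^3\gamma^{-1}\log(2bC)$. Then they agree on each set of some list $S_1,\dots,S_N$ in which every index is missing from at most $\gamma N$ sets.

*Proof:* See Appendix IV.

*Lemma 2:* Let $Z,Z'$ be random subsets of a finite set, and let $\gamma>0$. Suppose that each element is missing from at most $\gamma N$ of the sets $S_1,\dots,S_N$, and that $Z\cap S_i$ and $Z'\cap S_i$ have the same law for every $i$. Then
$$|\Pr(Z=\emptyset)-\Pr(Z'=\emptyset)|\le2^{1-1/\gamma}.$$

*Proof:* See Appendix V.

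Lemma 2 is sharp. The sets $\{i:\sigma_ix_ix_{i+1}\le0\}$ of the two cycles in Section IV attain equality with $\gamma=1/L$.

*Theorem 4:* There is an absolute constant $c$ such that, for $0<\epsilon<1$,
$$r\ge c\,\epsilon^{-6}\log^5(C/\epsilon)\quad\Longrightarrow\quad\rho_r(C,1)\le1+\epsilon.$$

*Proof:* See Appendix VI.

The function used in the proof is a supremum over an equivalence class, and its additive constant depends on $n$, $C$, and $\epsilon$. We do not claim that it can be evaluated efficiently. Its role is to show that the lower bound cannot be extended beyond polylogarithmic order.

## VI. Conclusion

For mixtures with full covariances, the ALA with divergence-based matching has, up to a factor depending on $r$, the best worst-case ratio of any function of order $r$. This ratio is $\Theta(C^{2/s})$ for fixed $r$. The examples use very thin components, so they do not conflict with the good performance reported on image data.

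Two questions remain open. One is the exact order needed for a constant ratio, between $\log C$ and $\log^5C$. The other is the best ratio for diagonal covariances when $r\ge2$.

## Appendix I: Proof of Theorem 1

The upper bound follows from $Q\ge\omega_kQ_k$ and (1). For the lower bound we use Chernoff coefficients, as [12] does for entropy. Fix $\theta\in(0,1)$ and put
$$h(m)=\log(1-\theta+\theta m)-\theta\log m,\qquad\beta(m)=\frac{\theta(1-\theta)}{1-\theta+\theta m}.$$
Then $h'=\beta g'$, and $\beta$ is decreasing. Define $H$ on $[0,\infty)$ by $H(g(m))=h(m)$ for $m\ge1$. This function is increasing and concave, with $H(0)=0$ and $H'\le\beta(1)\le\theta$.

*One feature.* For $p=\mathcal N(0,1)$ and $q=\mathcal N(\mu,1/m)$, Gaussian integration gives
$$2\,\mathrm{KL}(p\|q)=g(m)+m\mu^2,\qquad-2\log\!\int p^{1-\theta}q^\theta=h(m)+\beta(m)m\mu^2.$$
The second quantity is at least $H(2\,\mathrm{KL}(p\|q))$. For $m\ge1$, this is the tangent inequality for $H$ at $g(m)$. For $m<1$, it follows from $h(m)\ge\beta(1)g(m)$, $\beta(m)\ge\beta(1)$, and $H'\le\beta(1)$.

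*One pair of components.* Write $D=\mathrm{KL}(P_j\|Q_k)=\sum_iD_i$, with $D_i\le D/s$. Concavity gives $\sum_iH(2D_i)\ge sH(2D/s)$. Using $H'\le\theta$, we obtain
$$-\log\!\int P_j^{1-\theta}(\omega_kQ_k)^\theta\ge\frac s2H\Big(\frac{2D}s\Big)-\theta\log\omega_k\ge\frac s2H\Big(\frac{2U_j}s\Big).$$

*The mixture.* Jensen's inequality and $Q^\theta\le\sum_k(\omega_kQ_k)^\theta$ now give
$$\theta\,\mathrm{KL}(P_j\|Q)\ge-\log\!\int P_j^{1-\theta}Q^\theta\ge\frac s2H\Big(\frac{2U_j}s\Big)-\log C.$$
Let $a=\frac2s\log C$, and choose $m\ge1$ with $g(m)=2U_j/s$. If $m>R$, take $\theta=(R-1)/(m-1)$. Since $\log R-a=1-1/R$, this yields
$$\frac2s\mathrm{KL}(P_j\|Q)\ge\frac{m-1}R-\log m=\frac{g(m)}R-\Big(1-\frac1R\Big)\log m.$$
The inequality also holds for $m\le R$, because its right side is then at most $1-1/m-\log m\le0$.

We have $g(y)\ge(1-y)^2/2$ for $y\le1$, and $g(m)\ge(\log m)^2/2$ for $m\ge1$. Thus $1-1/R\le\sqrt{2a}$ and $\log m\le\sqrt{2g(m)}$, so
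$$\mathrm{KL}(P_j\|Q)\ge U_j/R-2\sqrt{U_j\log C}.$$
Averaging over $j$, with (1) and the concavity of the square root, proves (3). The bounds on $R$ follow from $\log R\le a+\min(1,\sqrt{2a})$. □

## Appendix II: Proof of Theorem 2

Let $L=r+1$ and $M=\lfloor C^{1/s}/L\rfloor$. Then $M\ge1$ and $M\ge C^{1/s}/(2L)$. We first work in $\mathbb R^L$, using the projections onto the vectors (5) at the angles
$$\theta_l=\frac{(2l-1)\pi}{4M},\qquad l=1,\dots,M.$$
Let $E^\pm$ denote the two expected minima in (4). Both are positive.

*Equivalence.* Any $r$ components miss some edge $i$. If $i=L$, these components are the same in both mixtures. Otherwise, reverse the signs of $x_1,\dots,x_i$. This preserves $P$, changes $\sigma_L$, and preserves the projections on all edges other than $i$ and $L$.

*The twisted cycle.* Almost surely $\prod_i\sigma_ix_ix_{i+1}=-\prod_ix_i^2<0$. Let $i$ be the first index with $\sigma_ix_ix_{i+1}<0$. This index depends only on the signs of the features, which are independent of their magnitudes. Hence
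$$(|x_i|,|x_{i+1}|)=(W\sin\phi,\,W\cos\phi),$$
where $\mathbb EW^2=2$, and $\phi$ is uniform on $[0,\pi/2]$ and independent of $W$. Since $|v_{i,\theta}^Tx|=W|\sin(\phi-\theta)|$,
$$E^-\le2\,\mathbb E\min_l(\phi-\theta_l)^2=\frac{\pi^2}{24M^2}.$$

*The untwisted cycle.* With probability $2^{1-L}$, all features have the same sign. In that event, $|v_{i,\theta}^Tx|\ge\min_l|x_l|$ for every $i$ and $\theta$, because $\cos\theta+\sin\theta\ge1$. Also, $\Pr(x_l^2\le t)\le\sqrt{2t/\pi}$. Independence of signs and magnitudes, together with the union bound, gives
$$E^+\ge2^{1-L}\int_0^\infty\Big(1-L\sqrt{2t/\pi}\Big)_+dt=\frac{\pi\,2^{-L}}{3L^2}.$$
Therefore
$$\frac{E^+}{E^-}\ge\frac{8M^2}{\pi2^LL^2}\ge\frac{C^{2/s}}{2^{L+1}L^4}.$$

*Products.* Take the $s$-fold product of each density. Each database mixture then has $(LM)^s\le C$ components, whose projections have rank $s$. Both divergences are multiplied by $s$. The sign changes can be chosen separately in each factor, so $r$-equivalence is preserved. Appending independent standard Gaussian features gives any $n\ge sL$.

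This proves the first claim, and with it the lower bound in (6) for $C\ge L^s$. For smaller $C$, that bound is less than one. The upper bound is Theorem 1. □

## Appendix III: Proof of Theorem 3

*Part 1.* Sufficiency follows from Theorem 1. For necessity, suppose that $s\le K\log C$ along a subsequence. Fix an even $L\ge4$ with $L>r$, and an integer $d\ge2K\log L$.

Let $x_1,\dots,x_L$ be independent standard Gaussian vectors in $\mathbb R^d$. Consider the rank-$d$ projections with
$$\|\Pi_ix\|^2=\tfrac12\|x_i+\sigma_ix_{i+1}\|^2,$$
for the two choices of signs in Section IV-A. The resulting pairs are $r$-equivalent, by the argument of Appendix II.

On $L^2$ of the standard Gaussian measure on $\mathbb R^d$, let $T_t$ be the integral operator with kernel $\mathbf 1\{\|y+z\|^2>2t\}$. It is self-adjoint and Hilbert–Schmidt, and it commutes with the reflection $Jf(y)=f(-y)$. The probability that $\min_i\|\Pi_ix\|^2>t$ is $\operatorname{tr}T_t^L$ on the untwisted cycle and $\operatorname{tr}(T_t^LJ)$ on the twisted one.

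The difference is $2\operatorname{tr}T_{t,\mathrm{odd}}^L$, where $T_{t,\mathrm{odd}}$ is the restriction to odd functions. For $t>0$ this restriction is nonzero, since replacing $z$ by $-z$ changes the kernel on a set of positive measure. As $L$ is even, the difference is positive. Integration over $t$ shows that the quotient of the expected minima is some $\kappa>1$, depending only on $L$ and $d$.

For $C\ge L$, take the product of $\ell=\lfloor\log C/\log L\rfloor$ copies. It has at most $C$ components and effective dimension at least $\ell d\ge K\log C\ge s$. Hence $\rho_r(C,s)\ge\kappa$ along the subsequence.

*Part 2.* The upper bound is Theorem 1. For the lower bound, split $Cs$ features into $C$ blocks of size $s$. In one mixture, let $\Pi_k$ project onto block $k$. In the other, let every $\Pi_k$ project onto block 1. The covariances are diagonal, and permutations of the blocks show that the pairs are $1$-equivalent. By (4), every function of order one has ratio at least $1/\mathbb EY$, where $sY$ is the minimum of $C$ independent $\chi_s^2$ variables.

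Fix $y\in(1/R(a),1)$, so that $g(y)<a$. Cramér's theorem gives $\Pr(\chi_s^2\le ys)=e^{-s(g(y)/2+o(1))}$, while $C=e^{s(a/2+o(1))}$. Thus $\Pr(Y>y)\to0$. Since $\mathbb EY^2\le3$, it follows that $\limsup\mathbb EY\le y$. Now let $y$ decrease to $1/R(a)$. □

## Appendix IV: Proof of Lemma 1

The proof applies ball growing [1] to subspaces. Related decompositions of modules appear in [6]. We use the classical trace criterion [14]: two tuples of real symmetric matrices of the same size are simultaneously orthogonally conjugate if and only if every word (finite product) in them has the same trace.

Put $\eta=\gamma/(4b)$ and $h_0=\lceil\log(2b(C+1))/\log(1+\eta)\rceil$. For large enough $c_0$, we have $r\ge1+2b^2(2h_0+2)$. Fix weights $p_k\ge1/(2(C+1))$ with sum one.

*Claim.* Suppose that two tuples, indexed by $J\subseteq\{0,\dots,C\}$ and with ranks at most $b$, agree on all sets of at most $r$ indices. Then they agree on some $S\subseteq J$ with
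$$p(J\setminus S)\le\eta\sum_{l\in J}p_l\operatorname{rank}A_l. \tag{7}$$

We use induction on the size of the matrices. If all of them vanish, take $S=J$. Otherwise, choose $k$ with $A_k\ne0$, and let $V$ and $V'$ be the ranges of $A_k$ and $A'_k$.

*A nearly invariant subspace.* Let $G_h$ be spanned by the spaces $w(A)V$, where $w$ ranges over words of length at most $h$, including the empty word. Put
$$\nu_h=\sum_{l\in J}p_l\dim A_lG_h .$$
Since $\nu_0\ge p_k$ and $\nu_h\le b$, some $h\in\{1,\dots,h_0\}$ satisfies $\nu_h\le(1+\eta)\nu_{h-1}$. Let $J_1=\{l\in J:A_lG_h=A_lG_{h-1}\}$. Then $G_h$ is invariant under $A_l$ for all $l\in J_1$, and
$$p(J\setminus J_1)\le\nu_h-\nu_{h-1}\le\eta\nu_h. \tag{8}$$

*Its copy in the other tuple.* Let $X_w$ and $X'_w$ be the compressions of $w(A)$ to $V$ and of $w(A')$ to $V'$. The pairs $(X_w,X'_w)$ with $|w|\le2h_0+2$ span a space of dimension at most $2b^2$. Choose a basis from among them.

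The chosen words, together with $k$, involve at most $r$ indices. Let $O$ witness agreement on these indices. Then $OV=V'$, and $X'_wO=OX_w$ on $V$ for the chosen words. By linearity, this holds for all words of length at most $2h_0+2$. Consequently, the assignment
$$w(A)v\longmapsto w(A')Ov,\qquad v\in V,\quad|w|\le h_0+1,$$
preserves inner products. It defines a linear isometry $T$ on $G_{h_0+1}$, with $TA_l=A'_lT$ on $G_h$. Thus $TG_h$ is invariant under $A'_l$ for $l\in J_1$, and the restrictions to $G_h$ and $TG_h$ agree on all of $J_1$.

*Induction.* Since the matrices are symmetric, the orthogonal complements are also invariant for $l\in J_1$. Subtracting traces shows that the restrictions to these complements agree on every subset of $J_1$ of size at most $r$. By induction, they agree on some $S\subseteq J_1$ with
$$p(J_1\setminus S)\le\eta\sum_{l\in J_1}p_l\,(\operatorname{rank}A_l-\dim A_lG_h).$$
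The full matrices agree on $S$, and adding (8) proves (7).

Now take any probability vector $p^\circ$, and let $p$ be its average with the uniform one. The claim gives a set of agreement whose complement has $p^\circ$-weight at most $2\eta b=\gamma/2$. By the minimax theorem, some distribution on sets of agreement omits each index with probability at most $\gamma/2$. Approximating its probabilities by rational numbers gives the list, with repetitions allowed. □

## Appendix V: Proof of Lemma 2

For a finite family $\mathcal B$ of subsets of a finite set $\Omega$, define
$$\varphi_{\mathcal B}(z)=\sum_{I\subseteq\Omega:\ I\text{ meets every }B\in\mathcal B}z^{|I|}(1-z)^{|\Omega|-|I|}.$$
Choose $t>0$ with $(1+t)^{\gamma N}=2$. We claim that $|\varphi_{\mathcal B}(-t)|\le1$ whenever all members of $\mathcal B$ have size at most $\gamma N$.

We use induction on the number of members, with the clause-by-clause branching familiar from the switching lemma [9]. The empty family has $\varphi=1$. Otherwise, order the elements of one member $B$, and split the sum according to the first of them that belongs to $I$. This gives
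$$\varphi_{\mathcal B}(z)=\sum_{l=1}^{|B|}z(1-z)^{l-1}\varphi_{\mathcal B_l}(z).$$
Here $\mathcal B_l$ is obtained by discarding the members that contain the $l$th element, and then deleting the first $l$ elements from $\Omega$ and from the remaining members. By induction, $|\varphi_{\mathcal B}(-t)|\le(1+t)^{|B|}-1\le1$.

Now let $\Omega=\{1,\dots,N\}$, $B_k=\{i:k\notin S_i\}$, and $\mathcal B(Z)=\{B_k:k\in Z\}$. A nonempty $I$ meets every member of $\mathcal B(Z)$ exactly when $Z\cap\bigcap_{i\in I}S_i=\emptyset$. This event has the same probability for $Z$ and $Z'$. The set $I=\emptyset$ contributes exactly when $Z=\emptyset$. Hence
$$\mathbb E\varphi_{\mathcal B(Z)}(z)-\mathbb E\varphi_{\mathcal B(Z')}(z)=(1-z)^N\,[\Pr(Z=\emptyset)-\Pr(Z'=\emptyset)].$$
At $z=-t$, the left side has modulus at most $2$, and $(1+t)^N=2^{1/\gamma}$. □

## Appendix VI: Proof of Theorem 4

It suffices to obtain ratio $1+O(\epsilon)$ for $\epsilon\le1/10$. Let $(P,Q)$ and $(P',Q')$ be $r$-equivalent. Fix $j$, and choose affine coordinates in each pair so that $P_j=P'_j=\mathcal N(0,I)$. The maps of Definition 1 then become orthogonal. All probabilities below refer to this density, and primes refer to the second pair.

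*1) Reduction to quadratic functions.* Write $Q_k=\mathcal N(\mu_k,M_k^{-1})$ and $c_k=-\log\omega_k-\frac12\log\det M_k$. Let $c_k^\pm=\max(\pm c_k,0)$, and put
$$q_k(x)=\tfrac12(x-\mu_k)^TM_k(x-\mu_k)+c_k^+,\qquad\Delta=\mathbb E\min_kq_k.$$
We claim that
$$(1-\epsilon)\Delta-B_0\le\mathrm{KL}(P_j\|Q)\le\Delta, \tag{9}$$
where $B_0$ depends only on $n$, $C$, and $\epsilon$.

Indeed, $\log(P_j/(\omega_kQ_k))=q_k-c_k^--\|x\|^2/2$. This gives the upper bound. It also gives the lower bound, provided that $\mathbb E(c_k^--\epsilon q_k)_+$ is uniformly bounded. If $c_k^->0$, the largest eigenvalue $m$ of $M_k$ exceeds one, and $c_k^-\le\frac n2\log m$. Considering its eigendirection alone gives $\Pr(\epsilon q_k\le c_k^-)\le\sqrt{2c_k^-/(\epsilon m)}$. The expectation is therefore at most $(\frac n2\log m)^{3/2}\sqrt{2/(\epsilon m)}$, which is bounded over $m>1$.

For any $q=\alpha+\sum_ia_i(x_i-\xi_i)^2$ with $\alpha,a_i\ge0$, we have $\mathbb Eq^2\le3(\mathbb Eq)^2$. Moreover, whenever all $1+2\theta a_i$ are positive,
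$$-\log\mathbb Ee^{-\theta q}=\theta\alpha+\sum_i\Big[\tfrac12\log(1+2\theta a_i)+\frac{\theta a_i\xi_i^2}{1+2\theta a_i}\Big]. \tag{10}$$
For $\theta>0$, this is at least $\frac12\log(1+2\theta\,\mathbb Eq)$, because $y\ge\log(1+y)$ and $\log(1+y)$ is subadditive.

Let $u=\min_k\mathbb Eq_k$, which is the same for both pairs. Jensen's inequality gives $e^{-\theta\Delta}\le C(1+2\theta u)^{-1/2}$. Taking $\theta=eC^2/(2u)$, we find
$$u\le eC^2\Delta. \tag{11}$$

*2) Reduction of rank.* Put
$$\delta=\epsilon^2/C^4,\qquad\tau=\frac{\epsilon^2}{2\log(2C/\delta)}.$$
Diagonalize each $q_k$, and discard $k$ if more than $4/\tau$ of its coefficients $a_i$ exceed $\tau$. For a discarded index, Markov's inequality and (10) with $\theta=1/\tau$ give
$$\Pr(q_k\le1)\le e^{1/\tau}3^{-2/\tau}\le\delta/C.$$

For a retained index, let $z_k$ consist of the constant term $\alpha$ and the terms with $a_i\le\tau$. Put $\tilde q_k=q_k-z_k+\mathbb Ez_k$. With $\theta=\epsilon/(2\tau)$, (10) gives
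$$\log\mathbb Ee^{\theta z_k}\le\frac{\theta\,\mathbb Ez_k}{1-\epsilon},\qquad\log\mathbb Ee^{-\theta z_k}\le-\frac{\theta\,\mathbb Ez_k}{1+\epsilon}.$$
Since $q_k-z_k\ge0$, Markov's inequality shows that
$$\frac{\tilde q_k}{1+\epsilon}-\epsilon\le q_k\le\frac{\tilde q_k}{1-\epsilon}+\epsilon \tag{12}$$
fails with probability at most $2e^{-\theta\epsilon}=\delta/C$.

Thus, outside an event of probability at most $\delta$, all discarded indices have $q_k>1$ and all retained indices satisfy (12). These constructions commute with orthogonal maps. In particular, both pairs retain the same indices.

*3) Comparison of the two pairs.* For retained $k$, write $\tilde q_k(x)=\hat x^TA_k\hat x$, where $\hat x=(1,x)$. The symmetric matrix $A_k$ has rank at most $b=\lfloor4/\tau\rfloor+1$. Set $A_k=0$ for discarded $k$, and $A_0=e_0e_0^T$, where $e_0$ is the added coordinate vector. The two tuples agree on all sets of at most $r$ indices.

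Let $\gamma=1/\log_2(2/\delta)$, and apply Lemma 1 with $\gamma/2$. The order that it requires is
$$O\big(b^3\gamma^{-1}\log(2bC)\big)=O\big(\epsilon^{-6}\log^5(C/\epsilon)\big).$$
In the resulting list, replace every set that lacks the index $0$ by the empty set. Each index is now missing from at most a fraction $\gamma$ of the list.

An orthogonal matrix that preserves $A_0$ fixes $e_0$, after an overall change of sign if necessary. It then preserves the law of $\hat x$. Hence, on each listed set, the retained $\tilde q_k$ have the same joint law in both pairs. Lemma 2 therefore applies to $Z=\{k\text{ retained}:\tilde q_k\le1\}$ and its counterpart $Z'$, with $2^{1-1/\gamma}=\delta$. Together with step 2, it gives
$$\begin{aligned}\Pr(\min_kq'_k>1+3\epsilon)&\le\Pr(Z'=\emptyset)+\delta\\&\le\Pr(Z=\emptyset)+2\delta\\&\le\Pr(\min_kq_k>1-2\epsilon)+3\delta.\end{aligned}$$

*4) Integration.* Steps 2 and 3 apply equally to $q_k/t$ and $q'_k/t$, for every $t>0$. Integrate the resulting inequality up to $t_1=u/\sqrt\delta$. Beyond $t_1$, use $\Pr(\min_kq'_k>t)\le3u^2/t^2$. By (11),
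$$\frac{\Delta'}{1+3\epsilon}\le\frac{\Delta}{1-2\epsilon}+3\delta t_1+\frac{3u^2}{t_1}\le\Big(\frac1{1-2\epsilon}+6e\epsilon\Big)\Delta .$$
Applying (9), averaging over $j$, and using (1), we obtain
$$\mathrm{KL}(P'\|Q')\le(1+O(\epsilon))\,\mathrm{KL}(P\|Q)+B,$$
where $B$ depends only on $n$, $C$, and $\epsilon$.

Finally, let $F(P,Q)$ be the supremum of $\mathrm{KL}(P'\|Q')$ over all pairs that are $r$-equivalent to $(P,Q)$. This function has order $r$, is at least $\mathrm{KL}(P\|Q)$, and has ratio $1+O(\epsilon)$. □
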